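\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newenvironment{proofof}[1]{\par\noindent{\it Proof of #1:}}{\qed}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\pA}{{\tt A}}
\newcommand{\pB}{{\tt B}}

\begin{document}

\title{Two-Bidder Constant-Sum Markets:\\ Uniqueness of Equilibrium Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two bidders with complete information and monotone valuations compete in
simultaneous first price auctions. Call the market constant-sum if all
divisions of the items have the same welfare, normalized to $1$. We prove
that in every such market all mixed Nash equilibria, under all tie breaking
rules, have the same utilities and the same price distribution on each item.
The utilities and price distributions of any $\epsilon$-equilibrium are
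within $O(\sqrt\epsilon)$ of these, whatever the number of items. This yields
the limiting prices in all equilibria of large majority auctions between two
identical bidders. Equal stakes are essential: for every rational $v\ne1$,
multiplying one valuation by $v$ can produce equilibria with different prices
and utilities, even when there is no Walrasian equilibrium and every item is
contested.
\end{abstract}

\section{Introduction}

A market of indivisible items often has no Walrasian prices. One can still
sell each item by a first price auction and look at the equilibria of the
resulting game. Its pure equilibria are the Walrasian ones
\cite{Bik99,HKMN11}, so its mixed equilibria are a natural replacement for
them, with a random price for each item. The replacement is useful to the
extent that it makes a definite prediction. Hassidim, Kaplan, Mansour and
Nisan accordingly proposed to study invariants over the set of equilibria
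\cite{HKMN11}.

They found such invariants in the two-item {\tt AND}-{\tt OR} game
\cite{HKMN12}, where one player has value $1$ for the pair and the other has
value $v>1/2$ for either item. That game has many equilibria, but they share
their utilities and their marginal bid distributions. The proof locates the
supports of the strategies and then solves for the distributions, so it does
not extend to games that cannot be solved explicitly.

In the {\tt AND}-{\tt OR} game one player is satisfied exactly when the other
is not. We keep this feature alone. Let $f$ be any monotone function from sets
of items to $[0,1]$. When the first player gets $S$ his value is $f(S)$, and
the value of his opponent is $v(1-f(S))$. Examples include majority auctions,
weighted voting, and the contest defined by any monotone Boolean function. The
case $v=1$ of \emph{equal stakes} consists of all two-bidder markets in which
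welfare does not depend on the division of the items. We prove the following.

\begin{itemize}
\item For $v=1$ and every $f$, the utilities and the price distribution of
each item are the same in all equilibria (Theorem~\ref{thm:main}). Both
players have the same bid distribution $F_i^*$ on item $i$, however different
their valuations are, and $1/F_i^*$ is convex. When ties are broken item by
item, equilibria exist and are interchangeable. The game itself is not
constant-sum, since the payments go to the seller.
\item The prediction is stable, with a tight square-root bound that does not
depend on $f$ or on the number of items (Theorem~\ref{thm:stable}). It
therefore holds approximately in two-bidder markets that are nearly
constant-sum.
\item For weighted quota games with $v=1$ and small weights, we find the
limiting prices and utilities of all equilibria (Theorem~\ref{thm:quota}).
\item For every rational $v\neq 1$ there is an $f$ for which uniqueness fails
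(Theorem~\ref{thm:two}). This happens with a supermodular bidder facing a
submodular one, and with bid distributions of the same general form as in the
{\tt AND}-{\tt OR} game.
\end{itemize}

Thus the uniqueness found in \cite{HKMN12} is, at $v=1$, a case of a general
theorem, while its validity for all $v>1/2$ depends on the particular game.

\smallskip
\noindent{\bf Related Work:}
Much of the work that followed \cite{HKMN11} bounds the welfare of equilibria
\cite{FFGL13,CKST}. Such bounds do not determine prices. Our proof shares with
Feldman et al.~\cite{FFGL13} the idea of building a deviation from a private
sample of a bid distribution.

Szentes and Rosenthal \cite{SR03a} constructed an equilibrium of the
\emph{chopstick auction}, in which two identical bidders each need two of
three items. They treated more items when there are sufficiently many bidders
\cite{SR03b}. We know of no explicit equilibrium for two bidders and a
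majority of five or more items. Ewerhart \cite{Ewe} found a second, fractal,
equilibrium of the chopstick auction, so joint bid distributions are not
unique there. Szentes \cite{Sze05} transforms equilibria between auction
formats. As far as we know, uniqueness of prices and utilities has not been
shown before even for the chopstick auction.

When losing bids are also forfeited, unique marginals are known for particular
objectives, such as the additive Blotto game \cite{Rob06} and networks of
weakest-link and best-shot targets \cite{KR18}. Fan, Kuang and Lu \cite{FKL26}
prove uniqueness in multi-battle contests whose battles are sufficiently
noisy. Equality of the two bid distributions has a precedent in single-item
common value auctions \cite{EMW83}. The imputed values that we use are the
inverse bids of Guerre, Perrigne and Vuong \cite{GPV00}, ironed as in Myerson
\cite{Mye81}.

\section{The Contest Game: Model and preliminaries}

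The items are $M=\{1,\dots,m\}$ and the players are \pA{} and \pB. We are
given $v>0$ and a monotone $f:2^M\to[0,1]$ with $f(\emptyset)=0$ and $f(M)=1$.
If \pA{} gets $S$ and \pB{} gets $M\setminus S$, then his value is $f(S)$ and
hers is $v(1-f(S))$. Both valuations are monotone. Exchanging the players and
rescaling gives a game of the same form with $1/v$ in place of $v$.

Player \pA{} bids $x\in[0,\infty)^m$ and \pB{} bids $y\in[0,\infty)^m$. Each
item goes to its higher bidder at that bid, and utility is value minus
payment. A \emph{tie breaking rule} is any measurable, possibly randomized,
way to allocate the tied items. It may depend on all the bids. The rule is
\emph{itemwise} if each tie is settled by an independent coin whose bias
depends only on the item and on the tied bid.

Mixed strategies of \pA{} and \pB{} are denoted by $\mu$ and $\nu$, the
expected utilities by $u_A$ and $u_B$, and the marginal CDF of $\mu$ on item
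$i$ by $F_i^\mu$. We take strategies to have bounded support. This excludes no
equilibrium, because a large enough bid wins with probability at least $1/2$
and gives negative utility. In an \emph{$\epsilon$-equilibrium} no player
gains more than $\epsilon$ by deviating.

The price of item $i$ has CDF $F_i^\mu F_i^\nu$, so the expected revenue is
\[
\Rev(\mu,\nu)=\sum_i\int_0^\infty(1-F_i^\mu F_i^\nu).
\]
When $v=1$ we have $u_A+u_B=1-\Rev(\mu,\nu)$ under every tie breaking rule.
For tuples of functions on $[0,\infty)$ we write
$\langle T,T'\rangle=\sum_i\int_0^\infty T_iT_i'$ and
$\|T\|^2=\langle T,T\rangle$.

\section{Characterization of the mixed Nash equilibria}

Our main theorem characterizes the equilibria by a separate condition on each
player's strategy.

\begin{theorem}\label{thm:main}
Let $v=1$. There are CDFs $F_1^*,\dots,F_m^*$ and numbers $U_A,U_B\ge0$,
depending only on $f$, such that the following holds. Under every itemwise tie
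breaking rule an equilibrium exists, and $(\mu,\nu)$ is an equilibrium if and
only if
\begin{enumerate}
\item $\mu$ has marginals $F_i^*$, and no bid gives \pB{} more than $U_B$
against $\mu$;
\item $\nu$ has marginals $F_i^*$, and no bid gives \pA{} more than $U_A$
against $\nu$.
\end{enumerate}
In every equilibrium under any tie breaking rule, both players have marginals
$F_i^*$, the price of item $i$ has CDF $(F_i^*)^2$, and the utilities are
$U_A$ and $U_B$.

The support of $F_i^*$ is an interval $[\ell_i,h_i]$, possibly a point. It has
no atom above $\ell_i$, and $1/F_i^*$ is convex on $(\ell_i,h_i]$.
\end{theorem}

For the {\tt AND}-{\tt OR} game with $v=1$ the common marginal is $1/(2-2x)$
on $[0,1/2]$. The chopstick equilibrium of \cite{SR03a} has uniform marginals
on $[0,1/2]$ and zero utilities. Hence so does every equilibrium of that
auction, symmetric or not.

The proof does not locate the supports of the joint distributions.
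Section~\ref{s:ties} replaces the equilibrium conditions by one number, the
gap, which does not depend on ties. Section~\ref{s:values} assigns to each bid
a value that would justify it in a single-item auction. Section~\ref{s:split}
is the main step. It uses these values to construct one deviation for each
player, so that the two deviations together collect every item. The resulting
inequality holds for all pairs of strategies, and so it can compare strategies
from different equilibria. Section~\ref{s:exist} proves existence, and
Section~\ref{s:complete} concludes. We assume $v=1$ throughout this section.

\subsection{Ties Can Be Ignored}\label{s:ties}

Let $V_A(\nu)$ be the most that \pA{} can earn against $\nu$ if he loses all
ties:
\[
V_A(\nu)=\sup_x\ \E_{y\sim\nu}\Big[f(\{i:x_i>y_i\})-\sum_i x_i\one[x_i>y_i]\Big].
\]
Define $V_B(\mu)$ in the same way, with \pB{} losing all ties. Both numbers
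are nonnegative. Let
\[
\Gap(\mu,\nu)=V_A(\nu)+V_B(\mu)+\Rev(\mu,\nu)-1 .
\]
Call $x$ \emph{clean} for $\nu$ if each $x_i$ is either zero or not an atom of
$F_i^\nu$. Approaching the positive coordinates from below shows that the
supremum may be restricted to clean bids.

\begin{lemma}\label{lem:ties}
Under any tie breaking rule $\sup_xu_A(x,\nu)\ge V_A(\nu)$, with equality if
the rule is itemwise. The same holds for \pB. Consequently every
$\epsilon$-equilibrium has gap at most $2\epsilon$, and under an itemwise rule
every pair with gap zero is an equilibrium.
\end{lemma}

\begin{proof}
A clean bid almost surely ties only at zero. Winning such a tie is free and
cannot lower the value. This gives the inequality.

Now let the rule be itemwise and fix $x$. The coins can be tossed in advance,
independently of $y$. Given the coins, add $\delta$ to $x_i$ wherever \pA{}
would win a tie, and let him lose all ties. As $\delta\downarrow0$ his utility
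tends to that of $x$ under these coins. So $u_A(x,\nu)\le V_A(\nu)$.

The last sentence of the lemma follows from
$\Gap=(V_A-u_A)+(V_B-u_B)$. \qed
\end{proof}

\subsection{Every Bid Has an Imputed Value}\label{s:values}

Let $F$ be a bid distribution on one item. For $0<s\le1$ let
$Q(s)=\min\{x:F(x)\ge s\}$.

\begin{definition}
The \emph{cost curve} of $F$ is $c(s)=sQ(s)$, with $c(0)=0$. Let $\hat c$ be
the largest convex function below $c$ on $[0,1]$. The \emph{imputed value}
$\varphi(s)$ is the left derivative of $\hat c$ at $s\in(0,1)$. Its
\emph{tail} is $T(p)=|\{s:\varphi(s)>p\}|$ for $p\ge0$, where $|\cdot|$ is
Lebesgue measure.
\end{definition}

Informally, $c(s)$ is the expected payment needed to beat $F$ with probability
$s$. It is bounded, nondecreasing and left-continuous, hence lower
semicontinuous. So $\hat c$ is continuous, $\varphi$ is nonnegative and
nondecreasing, and $\hat c(s)=\int_0^s\varphi$. In particular $T$ determines
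$\hat c$. With $s,s'$ independent and uniform on $(0,1)$,
\begin{align}
\int_0^\infty(1-F^2)&=\E\max(Q(s),Q(s'))=2\int_0^1c,\label{eq:max}\\
\int_0^\infty T^2&=\E\min(\varphi(s),\varphi(s'))
=2\int_0^1(1-s)\varphi(s)\,ds=2\int_0^1\hat c.\label{eq:min}
\end{align}

The next lemma says that one can outbid all the bids whose imputed value is
below a threshold, and pay in expectation just their imputed values.

\begin{lemma}\label{lem:pay}
For $p\ge0$ let $\alpha^-(p)=|\{\varphi<p\}|$ and
$\alpha^+(p)=|\{\varphi\le p\}|$. If $\alpha$ is one of these two numbers and
$\alpha>0$, then $Q(\alpha)F(Q(\alpha))=\int_0^\alpha\varphi$.
\end{lemma}

\begin{proof}
The minimizers of $\hat c(s)-ps$ form the interval $[\alpha^-,\alpha^+]$.
Since $c$ is lower semicontinuous, this interval is the convex hull of the
minimizers of $c(s)-ps$, and the two minima agree. So $\alpha$ minimizes
$c(s)-ps=s(Q(s)-p)$, and $c(\alpha)=\hat c(\alpha)=\int_0^\alpha\varphi$.

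It remains to show that $\alpha'=F(Q(\alpha))$ equals $\alpha$. We have
$\alpha'\ge\alpha$ and $Q(\alpha')=Q(\alpha)$. Comparison with $s=0$ gives
$Q(\alpha)\le p$, so $\alpha'$ is also a minimizer. If $\alpha=\alpha^+$ this
forces $\alpha'=\alpha$. If $\alpha=\alpha^->0$, then $0$ is not a minimizer,
so $Q(\alpha)<p$. In that case $\alpha'>\alpha$ would give a value below the
minimum. \qed
\end{proof}

We write $Q_i^\mu,c_i^\mu,\hat c_i^\mu,\varphi_i^\mu,T_i^\mu$ for these
objects when $F=F_i^\mu$.

\subsection{Two Deviations Split the Items}\label{s:split}

\begin{lemma}\label{lem:split}
For all strategies $\mu$ and $\nu$,
$\;V_A(\nu)+V_B(\mu)\ge1-\langle T^\mu,T^\nu\rangle$.
\end{lemma}

\begin{proof}
By randomizing inside atoms, we can write a sample of $\mu$ as
$x_i=Q_i^\mu(s_i)$, where the coordinates of $s$ are uniform on $(0,1)$ and
possibly dependent. Write a sample of $\nu$ as $y_i=Q_i^\nu(r_i)$ in the same
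way, with $r$ independent of $s$. Put
\[
X_i=\varphi_i^\mu(s_i),\qquad Y_i=\varphi_i^\nu(r_i),\qquad
S=\{i:Y_i\le X_i\}.
\]

Against $y\sim\nu$, let \pA{} draw $s$ privately and compute
$\alpha_i=|\{\varphi_i^\nu\le X_i\}|$. He bids $Q_i^\nu(\alpha_i)+\delta$ on
item $i$ if $\alpha_i>0$, and $0$ otherwise. If $i\in S$ then
$0<r_i\le\alpha_i$, so he strictly outbids $y_i$. His value is therefore at
least $f(S)$. By Lemma~\ref{lem:pay} and the right-continuity of $F_i^\nu$, as
$\delta\downarrow0$ his expected payment for item $i$, given $s$, tends to
$\int_0^{\alpha_i}\varphi_i^\nu=\E[Y_i\one[Y_i\le X_i]\mid s]$. The bids are
bounded, so
\[
V_A(\nu)\ge\E f(S)-\sum_i\E\big[Y_i\one[Y_i\le X_i]\big].
\]

Against $x\sim\mu$, let \pB{} draw $r$ privately and compute
$\beta_i=|\{\varphi_i^\mu<Y_i\}|$. She bids $Q_i^\mu(\beta_i)+\delta$ if
$\beta_i>0$, and $0$ otherwise. She then wins every item outside $S$, and the
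same computation gives
\[
V_B(\mu)\ge1-\E f(S)-\sum_i\E\big[X_i\one[X_i<Y_i]\big].
\]

The pair $(s,r)$ has the same distribution in the two experiments, so $f$
cancels when we add the bounds. The payments for item $i$ add up to
$\E\min(X_i,Y_i)$, which is $\int T_i^\mu T_i^\nu$ by independence. \qed
\end{proof}

We now give each player a potential that depends on that player's strategy
alone. Let $R(\mu)=\sum_i\int(1-(F_i^\mu)^2)$, and set
\[
\Psi_A(\mu)=V_B(\mu)+\tfrac12R(\mu),\qquad
\Psi_B(\nu)=V_A(\nu)+\tfrac12R(\nu).
\]
Let also $I(\mu)=\sum_i\int_0^1(c_i^\mu-\hat c_i^\mu)$, which is nonnegative.

\begin{proposition}\label{prop:pot}
For all strategies $\mu$ and $\nu$,
\begin{align}
\Psi_A(\mu)+\Psi_B(\nu)-1&\ \ge\ \tfrac12\|T^\mu-T^\nu\|^2+I(\mu)+I(\nu),
\label{eq:main}\\
\Gap(\mu,\nu)&\ =\ \Psi_A(\mu)+\Psi_B(\nu)-1+\tfrac12\|F^\mu-F^\nu\|^2.
\label{eq:gap}
\end{align}
In particular the gap is never negative.
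\end{proposition}

\begin{proof}
By \eqref{eq:max} and \eqref{eq:min},
$\frac12R(\mu)=\frac12\|T^\mu\|^2+I(\mu)$, and likewise for $\nu$. Adding
these to Lemma~\ref{lem:split} gives \eqref{eq:main}. For \eqref{eq:gap},
integrate the identity $2(1-FG)=(1-F^2)+(1-G^2)+(F-G)^2$. \qed
\end{proof}

\subsection{The Gap Can Be Closed}\label{s:exist}

Existence follows from a limit argument of a familiar kind (compare
\cite{Ren99}).

\begin{lemma}\label{lem:exist}
There is a pair $(\mu^*,\nu^*)$ whose gap is zero.
\end{lemma}

\begin{proof}
Restrict the bids to multiples of $1/n$ in $[0,1]$, give all ties to \pB, and
let $(\mu_n,\nu_n)$ be an equilibrium of this finite game. In the definitions
of $V_A$ and $V_B$, a bid above $1$ can be replaced by $0$ without loss,
because an item adds at most $1$ to the value. If \pA{} rounds a bid in
$[0,1]^m$ up to the grid, he wins the same items against $\nu_n$ and pays at
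most $m/n$ more. Player \pB{} can replace each positive bid by the largest
grid point strictly below it. As she now wins ties, she gets the same items at
no greater cost, and possibly some free items. Hence
$\Gap(\mu_n,\nu_n)\le m/n$.

Pass to a subsequence that converges weakly to $(\mu^*,\nu^*)$. The revenue
$\sum_i\E\max(x_i,y_i)$ converges. If $x$ is clean for $\nu^*$, the integrand
that defines $V_A$ is bounded and $\nu^*$-almost everywhere continuous in $y$,
so its expectation converges. Thus $V_A(\nu^*)\le\liminf V_A(\nu_n)$, and
similarly for $V_B$. So the gap of the limit is at most zero, and by
Proposition~\ref{prop:pot} it is zero. \qed
\end{proof}

\subsection{Completing the Proof}\label{s:complete}

\begin{proofof}{Theorem~\ref{thm:main}}
By Proposition~\ref{prop:pot} and Lemma~\ref{lem:exist}, both potentials
attain their minima, and $\min\Psi_A+\min\Psi_B=1$. Let $\mathcal A$ and
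$\mathcal B$ be the sets of minimizers.

Take any $\mu\in\mathcal A$ and any $\nu\in\mathcal B$. The left side of
\eqref{eq:main} is zero, so $T^\mu=T^\nu$ and $I(\mu)=I(\nu)=0$. Hence
$c_i^\mu=\hat c_i^\mu=\hat c_i^\nu=c_i^\nu$ almost everywhere, and by
left-continuity everywhere. So $\mu$ and $\nu$ have the same marginals. As
they were chosen separately, all members of $\mathcal A\cup\mathcal B$ have
the same marginals $F_i^*$, and the cost curves $c_i^*$ of these are convex
and continuous. Let $R^*=\sum_i\int(1-(F_i^*)^2)$ and
\[
U_A=\min\Psi_B-\tfrac12R^*,\qquad U_B=\min\Psi_A-\tfrac12R^*.
\]
Then $V_B=U_B$ on $\mathcal A$, $V_A=U_A$ on $\mathcal B$, and
$U_A+U_B=1-R^*$. Moreover $\mu\in\mathcal A$ if and only if $\mu$ has
marginals $F_i^*$ and $V_B(\mu)\le U_B$, and similarly for $\mathcal B$.

By \eqref{eq:gap}, the pairs with gap zero are exactly those in
$\mathcal A\times\mathcal B$. Lemma~\ref{lem:ties} now gives existence and the
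characterization for itemwise rules. Under any rule an equilibrium has gap
zero, so its marginals are $F_i^*$. It also satisfies $u_A\ge U_A$,
$u_B\ge U_B$ and $u_A+u_B=1-R^*$, so both inequalities are equalities.

Finally, $Q_i^*(s)=c_i^*(s)/s$ is continuous on $(0,1]$, so the support is an
interval. If $Q_i^*(s)=Q_i^*(s')$ with $s<s'$, convexity forces $c_i^*$ to be
linear on $[0,s']$. So an atom can only be at $\ell_i$. The function
$z\mapsto Q_i^*(1/z)=z\,c_i^*(1/z)$ is convex and nonincreasing on
$[1,\infty)$. Its inverse on $(\ell_i,h_i]$ is $1/F_i^*$, which is therefore
convex.
\end{proofof}

\section{Properties of the equilibrium}

We first show that the prices are stable, and then compute them in two
families of games. The proofs for this section are in the Appendix.

If two outcomes have price CDFs $P_i$ and $P_i'$, their \emph{price distance}
is $\sum_i\int|P_i-P_i'|$. This is the earth mover's distance, summed over the
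items. It bounds the difference in expected revenue.

\begin{theorem}\label{thm:stable}
Let $v=1$ and $\epsilon\le1$. Under any tie breaking rule, every
$\epsilon$-equilibrium is at price distance at most $11\sqrt\epsilon$ from the
prices of Theorem~\ref{thm:main}, and its utilities are within
$11\sqrt\epsilon$ of $U_A$ and $U_B$. The order $\sqrt\epsilon$ cannot be
improved, even for one item.
\end{theorem}

\begin{corollary}\label{cor:near}
Consider two bidders with monotone valuations that vanish on the empty set,
where the first has value $1$ for $M$. Suppose that the welfare of any two
divisions of $M$ differs by at most $\epsilon\le1$. Then any two equilibria
are at price distance at most $22\sqrt\epsilon$, and their utilities differ by
at most $23\sqrt\epsilon$. For $v\le2$ this applies to every contest game,
with $\epsilon=|v-1|$.
\end{corollary}

Stability also lets us describe all exact equilibria by exhibiting one
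approximate equilibrium. In a \emph{quota game} the items have weights $w_i>0$
with sum $1$, and $f(S)=\one[\sum_{i\in S}w_i\ge q]$, where $1/2\le q<1$.
These games range from majority auctions to {\tt AND}-{\tt OR}. Put
\[
\rho=2(1-q),\qquad \sigma=\Big(\sum_iw_i^2\Big)^{1/2},\qquad
K(z)=1-\rho+\rho z(1-\ln z).
\]
Here $K$ is a CDF on $[0,1]$. The function $b(z)=2z/K(z)$, with $b(0)=0$, is
an increasing bijection from $[0,1]$ to $[0,2]$. Let $L$ be the CDF of $b(Z)$
for $Z\sim K$.

\begin{theorem}\label{thm:quota}
In a quota game with $v=1$ and $\sigma\le\rho$, each of
\[
\sum_i\int_0^\infty\big|F_i^*(x)^2-L(x/w_i)^2\big|\,dx,\qquad U_A,\qquad
|U_B-(2q-1)|
\]
is $O(\sqrt{\sigma/\rho})$, with an absolute constant.
\end{theorem}

For a majority of $m$ items, with $m$ odd, we have $\rho=1$ and
$\sigma=m^{-1/2}$. So every equilibrium has revenue $1-O(m^{-1/4})$. By
symmetry and uniqueness all the $F_i^*$ coincide, and $m$ times the bid on an
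item converges in distribution to
\[
L(x)=\frac2x\,e^{1-2/x},\qquad 0<x\le2 .
\]
We do not obtain a closed form for a fixed $m\ge5$.

In our second family the prices are exact. It shows that, up to limits,
Theorem~\ref{thm:main} gives the only restriction on the shape of a bid
distribution.

\begin{proposition}\label{prop:convex}
Let $v=1$ and $f(S)=g(|S|)$, where $g$ is convex, is linear between integers,
and has $g(0)=g(1)=0$. In every equilibrium each bid has quantile function
$g(ms)/(ms)$. If valuations may be rescaled, every distribution with a convex
cost curve is a weak limit of such bid distributions.
\end{proposition}

\section{Unequal stakes}

When $v\neq1$, prices can vary for a trivial reason: a single item can be sold
at any Walrasian price between $1$ and $v$. One might hope that uniqueness
returns when there are no Walrasian prices and every item is contested, as in
the {\tt AND}-{\tt OR} game. Call an equilibrium \emph{fully contested} if on
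each item $i$ both bid distributions have support $[0,h_i]$, with $h_i>0$, and
have no atom except at zero.

\begin{theorem}\label{thm:two}
For every rational $v>1$ there is a supermodular $f$ whose contest game has no
Walrasian equilibrium, and has two fully contested equilibria under every tie
breaking rule. The two differ in the highest price of every item and in the
utility of \pB.
\end{theorem}

The valuation of \pB{} is then submodular. Exchanging the players covers
rational $v<1$. We first describe a family of explicit equilibria, and then
arrange for two of them to belong to one game. We drop the normalization
$f(M)=1$, which rescaling restores.

\subsection{A Family of Explicit Equilibria}

Let $v\ge1$ and $\theta=1-1/v$. Consider the supermodular function
\[
f(S)=\sum_{j=1}^n\kappa_j\,(w_j(S)-k_j)^+,\qquad w_j(S)=\sum_{i\in S}w_{ij}.
\]
Here $\kappa_j>0$, the $w_{ij}$ and $k_j$ are nonnegative integers, and every
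item has some positive weight. Fix \emph{levels} $0<t_1<\dots<t_n<t_{n+1}=1$,
and let $\tau_i$ be the least $t_j$ with $w_{ij}>0$. Define
\begin{gather*}
\pi_i(s)=\sum_j\kappa_jw_{ij}\one[s>t_j],\qquad
b_i(s)=\frac vs\int_0^s\pi_i,\\
\Lambda_{il}(s)=\sum_{j\le l}\kappa_jw_{ij}(t_j-\theta s).
\end{gather*}
The function $b_i$ is continuous, vanishes up to $\tau_i$, and then strictly
increases. The levels are \emph{admissible} if $\Lambda_{il}(t_{l+1})>0$ for
all $i$ and all $l\le n$ with $t_l\ge\tau_i$.

For admissible levels, let $G_i$ be the CDF that vanishes below $\tau_i$, is
continuous on $[\tau_i,1]$, has $G_i(1)=1$, and is proportional to
$s/\Lambda_{il}(s)$ on each $[t_l,t_{l+1}]\subseteq[\tau_i,1]$. It has an atom
at $\tau_i$ and strictly increases on $[\tau_i,1]$. For $t_j\ge\tau_i$,
\begin{equation}\label{eq:G}
G_i(t_j)=t_j\prod_{l=j}^n\frac{\Lambda_{il}(t_{l+1})}{\Lambda_{il}(t_l)}.
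\end{equation}
On $(t_l,t_{l+1}]$ the function $\pi_i$ is constant and
$\pi_i-b_i(s)=v\Lambda_{il}(s)/s$. So $(\pi_i-b_i)G_i$ is constant there.
Since $b_i(\tau_i)=\pi_i(\tau_i)=0$, it follows that
\begin{equation}\label{eq:ode}
b_i(z)G_i(z)=\int_{[\tau_i,z]}\pi_i\,dG_i\qquad(\tau_i\le z\le1).
\end{equation}

\begin{lemma}\label{lem:family}
Let the levels be admissible. Suppose that $r$ is a random vector with
marginals $G_i$ such that, for every $j$, the set $L_j=\{i:r_i\le t_j\}$
always has $w_j(L_j)=k_j$. Let \pA{} bid $(b_i(s))_i$ for a single uniform
$s\in(0,1)$, and let \pB{} bid $(b_i(r_i))_i$. This is a fully contested
equilibrium under every tie breaking rule, and
\begin{equation}\label{eq:uB}
u_A=0,\qquad u_B=v\sum_j\kappa_j\,(w_j(M)-k_j)\,t_j .
\end{equation}
\end{lemma}

\begin{proof}
The supports and atoms are as required, so ties at positive bids have
probability zero. A bid above $b_i(1)$ is wasteful. It therefore suffices to
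consider deviations $(b_i(z_i))_i$ with $\tau_i\le z_i\le1$.

Let $S$ be the set won by \pA. When both players follow their strategies,
\[
\{i:r_i<s\}\subseteq S\subseteq\{i:r_i\le\max(s,\tau_i)\}.
\]
An item with $w_{ij}>0$ has $\tau_i\le t_j$. Among such items, therefore,
\begin{equation}\label{eq:nest}
S\supseteq L_j\ \text{ if } s>t_j,\qquad S\subseteq L_j\ \text{ if } s\le t_j .
\end{equation}

Suppose \pA{} uses $z$. Since $(w_j(S)-k_j)^+\le w_j(S\setminus L_j)$,
\[
f(S)\le\sum_{i\in S}\pi_i(r_i)=\sum_i\pi_i(r_i)\one[r_i\le z_i]
\quad\text{almost surely}.
\]
The equality uses $\pi_i(\tau_i)=0$ for the items tied at zero. By
\eqref{eq:ode}, the expectation of the right side is his expected payment. So
he earns at most zero, and by \eqref{eq:nest} his strategy earns exactly zero.

Suppose \pB{} uses $z$. Her expected payment is
$\sum_iz_ib_i(z_i)=v\sum_i\int_0^{z_i}\pi_i$. When $s>t_j$, an item with
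$w_{ij}>0$ is in $S$ exactly when $z_i<s$, almost surely. So the inequality
$(w_j(S)-k_j)^+\ge\one[s>t_j](w_j(S)-k_j)$ gives
\[
\E f(S)\ge\sum_i\int_{z_i}^1\pi_i-\sum_j\kappa_jk_j(1-t_j).
\]
Her utility is thus at most
$v\big[f(M)-\sum_i\int_0^1\pi_i+\sum_j\kappa_jk_j(1-t_j)\big]$, which
simplifies to the expression in \eqref{eq:uB}. By \eqref{eq:nest} her strategy
attains it. \qed
\end{proof}

\subsection{Two Sets of Levels Fit One Game}

Lemma~\ref{lem:family} requires $\sum_iw_{ij}G_i(t_j)=k_j$ for every $j$. We
choose the items so that these equations have two solutions.

\medskip
\begin{proofof}{Theorem~\ref{thm:two}}
Take $n=4$ and five types of items. Type $X$ has weights $(2,0,1,1)$ and type
$Y$ has weights $(1,1,1,0)$. For $j=2,3,4$, type $E_j$ has weight $1$ in
coordinate $j$ and $0$ elsewhere. We index $w$, $\Lambda$ and $G$ by type. Let
$h=(1-\theta)/10$ and choose base levels
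\[
\bar t_1\in(\theta\bar t_3,\theta),\qquad\bar t_2=1-5h,\qquad
\bar t_3=1-4h,\qquad\bar t_4=1-3h,
\]
where $\bar t_1$ is a rational number to be fixed below. Define $\kappa_j>0$ by
\[
\big(\kappa_j(\bar t_j-\theta)\big)_{j=1}^4=(-2,1,1,3).
\]
Since $\theta-\bar t_1\le4\theta h$, we have $2\kappa_1\ge1/(\theta h)$.

\smallskip\noindent{\bf (I) The base levels.}
For $a\in\{X,Y\}$ let
$e_a(t)=\Lambda_{a4}(1)=\sum_j\kappa_jw_{aj}(t_j-\theta)$. Both functions
vanish at $\bar t$. Taking this factor out of \eqref{eq:G}, write
$G_a(t_j)=e_a(t)\,g_{aj}(t)$.

The other numerators $\Lambda_{al}(t_{l+1})$ are positive at $\bar t$. For
$l=1,2$ this follows from $\bar t_1>\theta\bar t_3$. For $l=3$ we have
\begin{align*}
\Lambda_{X3}(\bar t_4)&=-3+3\theta h(2\kappa_1+\kappa_3)\ge3\theta h\kappa_3,\\
\Lambda_{Y3}(\bar t_4)&=3\theta h(\kappa_1+\kappa_2+\kappa_3).
\end{align*}
Each denominator exceeds its numerator, as $\Lambda_{al}$ is strictly
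decreasing. So the $g_{aj}$ are continuous and positive near $\bar t$. From
now on $g_{aj}$ denotes the value at $\bar t$.

Let $\bar t_1\downarrow\theta\bar t_3$. All the factors in the $g_{aj}$ have
finite positive limits, except
$\Lambda_{X2}(\bar t_3)=2\kappa_1(\bar t_1-\theta\bar t_3)$, which tends to
zero. So $g_{X1}\to0$, while $g_{X3}$, $g_{Y1}$ and $g_{Y3}$ have finite
positive limits. Fix $\bar t_1$ so that
\begin{equation}\label{eq:eta}
\eta=\frac{2g_{X1}}{g_{Y1}}<\min\Big(\frac13,\ \frac{g_{X3}}{g_{Y3}}\Big).
\end{equation}

\smallskip\noindent{\bf (II) Two nearby sets of levels.}
Let $d=(-4,-1,6,1)$. For a small rational $\delta>0$ put
\[
t=\bar t+(\delta/\kappa_1,0,0,0),\qquad t_j'=t_j+\delta d_j/\kappa_j .
\]
We have $\sum_jw_{Xj}d_j=-1$ and $\sum_jw_{Yj}d_j=1$. So $(e_X,e_Y)$ equals
$(2\delta,\delta)$ at $t$ and $(\delta,2\delta)$ at $t'$. Type $E_j$ is
admissible whenever $t_j>\theta$, and then
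$G_{E_j}(t_j)=(t_j-\theta)/(1-\theta)$. Hence both $t$ and $t'$ are admissible
for small $\delta$. Write $G_a'$ for the CDFs that belong to $t'$.

\smallskip\noindent{\bf (III) The numbers of items.}
We look for multiplicities $N_a>0$, with $N_X=1$, such that
\begin{equation}\label{eq:clear}
\sum_aN_aw_{aj}\,\frac{G_a'(t_j')-G_a(t_j)}{\delta}=0\qquad(j=1,\dots,4).
\end{equation}
This linear system is triangular. The first equation determines $N_Y$, and
equation $j$ then determines $N_{E_j}$. As $\delta\to0$, the coefficient of
$N_X$ tends to $-w_{Xj}g_{Xj}$ and that of $N_Y$ tends to $w_{Yj}g_{Yj}$. The
coefficient of $N_{E_j}$ is $d_j/(\kappa_j(1-\theta))$. Hence $N_Y\to\eta$ and
\begin{equation}\label{eq:N}
\frac{N_{E_j}d_j}{\kappa_j(1-\theta)}\ \longrightarrow\
\begin{cases}
-\eta g_{Y2}&j=2,\\ g_{X3}-\eta g_{Y3}&j=3,\\ g_{X4}&j=4.
\end{cases}
\end{equation}
By \eqref{eq:eta}, each limit has the sign of $d_j$. So for small $\delta$ all
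the $N_a$ are positive, and they are rational. Define the rational numbers
\[
k_j=\sum_aN_aw_{aj}G_a(t_j)=\sum_aN_aw_{aj}G_a'(t_j').
\]

\smallskip\noindent{\bf (IV) The outcomes differ.}
Going from $t$ to $t'$ changes the highest bid $b_a(1)$ by
$-v\delta\sum_jw_{aj}d_j$, which is nonzero for every type. It changes the
expression for $u_B$ in \eqref{eq:uB} by $v\delta\Delta$, where
\[
\Delta=\sum_aN_a\sum_jw_{aj}\,(1-G_a(t_j))\,d_j .
\]
As $\delta\to0$, types $X$ and $Y$ contribute $-1+\eta$. Type $E_j$
contributes $\kappa_j(1-\bar t_j)$ times the limit in \eqref{eq:N}. We have
$\kappa_3(1-\bar t_3)=2/3$ and $\kappa_4(1-\bar t_4)=9/7$. By \eqref{eq:G},
\[
g_{X3}\le g_{X4}=\frac{\bar t_4}{3\theta h(2\kappa_1+\kappa_3+\kappa_4)}\le\frac13 .
\]
So the limit of $\Delta$ is at most $-1+\eta+41/63$, which is negative. Fix
$\delta$ small enough that $\Delta<0$ and that (II) and (III) hold.

\smallskip\noindent{\bf (V) The strategy of \pB.}
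Multiply all $N_a$ and $k_j$ by a large common denominator, and take $N_a$
items of type $a$. This defines $f$. We construct the vector $r$ of
Lemma~\ref{lem:family} for $t$. The construction for $t'$ is the same.

For each $j$, set aside one type with $w_{aj}=1$. For every other type with
$w_{aj}>0$, round $N_aG_a(t_j)$ at random to an adjacent integer $n_{aj}$,
preserving the mean. Choose the count of the type that was set aside so that
$\sum_aw_{aj}n_{aj}=k_j$. Every $n_{aj}$ is then an integer with mean
$N_aG_a(t_j)$, and it is within $2$ of this mean. If the multiplier is large
enough, the counts of each type lie in $[0,N_a]$ and increase with $j$.

Order the items of each type uniformly at random. For each $j$ with
$w_{aj}>0$, require that exactly the first $n_{aj}$ of them have $r_i\le t_j$.
This assigns to each item an interval (possibly the point $\tau_i$), with the
probability that $G_a$ gives to that interval. Draw $r_i$ from $G_a$
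conditioned on it. Then $r$ has the required marginals, and $w_j(L_j)=k_j$
always. Lemma~\ref{lem:family} now gives the two equilibria.

\smallskip\noindent{\bf (VI) There are no Walrasian prices.}
Such prices would support every efficient allocation, including the one that
gives $M$ to \pB. For a large multiplier every $k_j$ is at least $2$, so
$f(\{i\})=0$ and \pB{} can drop any one item at no loss. All prices would then
be zero, and \pA{} would prefer $M$ to the empty set.
\end{proofof}

\begin{thebibliography}{99}

\bibitem{Bik99} S.~Bikhchandani. Auctions of heterogeneous objects.
\emph{Games and Economic Behavior} 26, 1999.

\bibitem{CKST} G.~Christodoulou, A.~Kov\'acs, A.~Sgouritsa and B.~Tang. Tight
bounds for the price of anarchy of simultaneous first price auctions.
arXiv:1312.2371.

\bibitem{EMW83} R.~Engelbrecht-Wiggans, P.~Milgrom and R.~Weber. Competitive
bidding and proprietary information. \emph{Journal of Mathematical Economics}
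11, 1983.

\bibitem{Ewe} C.~Ewerhart. A ``fractal'' solution to the chopstick auction.
ECON Working Paper 229, University of Zurich, 2016, revised 2017.

\bibitem{FKL26} S.~Fan, Z.~Kuang and J.~Lu. Generalized multidimensional
contests with asymmetric players: equilibrium and optimal prize design.
arXiv:2602.21564.

\bibitem{FFGL13} M.~Feldman, H.~Fu, N.~Gravin and B.~Lucier. Simultaneous
auctions are (almost) efficient. \emph{STOC}, 2013.

\bibitem{GPV00} E.~Guerre, I.~Perrigne and Q.~Vuong. Optimal nonparametric
estimation of first-price auctions. \emph{Econometrica} 68, 2000.

\bibitem{HKMN11} A.~Hassidim, H.~Kaplan, Y.~Mansour and N.~Nisan. Non-price
equilibria in markets of discrete goods. \emph{EC}, 2011. arXiv:1103.3950.

\bibitem{HKMN12} A.~Hassidim, H.~Kaplan, Y.~Mansour and N.~Nisan. The AND-OR
game: equilibrium characterization. arXiv:1210.1757, 2012.

\bibitem{KR18} D.~Kovenock and B.~Roberson. The optimal defense of networks of
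targets. \emph{Economic Inquiry} 56, 2018.

\bibitem{Mye81} R.~Myerson. Optimal auction design. \emph{Mathematics of
Operations Research} 6, 1981.

\bibitem{Mye93} R.~Myerson. Incentives to cultivate favored minorities under
alternative electoral systems. \emph{American Political Science Review} 87,
1993.

\bibitem{Ren99} P.~Reny. On the existence of pure and mixed strategy Nash
equilibria in discontinuous games. \emph{Econometrica} 67, 1999.

\bibitem{Rob06} B.~Roberson. The Colonel Blotto game. \emph{Economic Theory}
29, 2006.

\bibitem{Sze05} B.~Szentes. Equilibrium transformations and the revenue
equivalence theorem. \emph{Journal of Economic Theory} 120, 2005.

\bibitem{SR03a} B.~Szentes and R.~Rosenthal. Three-object two-bidder
simultaneous auctions: chopsticks and tetrahedra. \emph{Games and Economic
Behavior} 44, 2003.

\bibitem{SR03b} B.~Szentes and R.~Rosenthal. Beyond chopsticks: symmetric
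equilibria in majority auction games. \emph{Games and Economic Behavior} 45,
2003.

\end{thebibliography}

\appendix

\section{Missing Proofs}

Here $v=1$. Let $D(\mu)=\sum_i\int|(F_i^\mu)^2-(F_i^*)^2|$, so that
$|R(\mu)-R^*|\le D(\mu)$.

\begin{lemma}\label{lem:stable}
If $\Gap(\mu,\nu)\le\gamma$ then $D(\mu)+D(\nu)\le2\gamma+4\sqrt\gamma$.
Moreover, for all strategies, $V_A(\nu)\ge U_A-\frac12D(\nu)$ and
$V_B(\mu)\ge U_B-\frac12D(\mu)$.
\end{lemma}

\begin{proof}
Let $\gamma_A=\Psi_A(\mu)-\min\Psi_A$ and $\gamma_B=\Psi_B(\nu)-\min\Psi_B$.
Both are nonnegative, which gives the second claim. By \eqref{eq:gap} their
sum is at most $\gamma$. Applying \eqref{eq:main} to $(\mu,\nu^*)$ gives
\[
\|T^\mu-T^*\|^2+2I(\mu)\le2\gamma_A,
\]
where $T^*$ is the tuple of tails of the $F_i^*$.

Fix an item and omit its index. Integrating $2s$ over the region between the
graphs of $Q$ and $Q^*$ gives the first equality below:
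\begin{align*}
\int_0^\infty|F^2-(F^*)^2|=2\int_0^1|c-c^*|
&\le2\int_0^1(c-\hat c)+2\int_0^1(1-s)\,|\varphi-\varphi^*|\,ds\\
&=2\int_0^1(c-\hat c)+\int_0^\infty|T^2-(T^*)^2| .
\end{align*}
The last equality holds because $\{\varphi>p\}$ is an interval from $1-T(p)$
to $1$, over which $2(1-s)$ integrates to $T(p)^2$. Sum over the items, and
use Cauchy--Schwarz and $\|T^*\|^2=R^*\le1$:
\[
D(\mu)\le2I(\mu)+\|T^\mu-T^*\|^2+2\|T^\mu-T^*\|\le2\gamma_A+2\sqrt{2\gamma_A}.
\]
The same holds for $\nu$, and
$\sqrt{\gamma_A}+\sqrt{\gamma_B}\le\sqrt{2\gamma}$. \qed
\end{proof}

\begin{proofof}{Theorem~\ref{thm:stable}}
The gap is at most $2\epsilon$, so
$D=D(\mu)+D(\nu)\le4\epsilon+4\sqrt{2\epsilon}\le10\sqrt\epsilon$. Since
$F_i^\mu F_i^\nu$ lies between $(F_i^\mu)^2$ and $(F_i^\nu)^2$, the price
distance is at most $D$.

By Lemmas~\ref{lem:ties} and~\ref{lem:stable}, $u_A\ge U_A-\epsilon-D/2$ and
$u_B\ge U_B-\epsilon-D/2$. Also
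$\Rev\ge\frac12(R(\mu)+R(\nu))\ge R^*-D/2$, so $u_A+u_B\le U_A+U_B+D/2$. Each
utility is therefore within $\epsilon+D\le11\sqrt\epsilon$ of its equilibrium
value.

For tightness take one item, whose equilibrium price is $1$, and break ties
evenly. Let both players use the CDF $\lambda/(1-x)$ on $[0,1-\lambda]$. Each
positive bid in the support earns $\lambda$, which is optimal, and the bid $0$
earns $\lambda/2$. So this is a $(\lambda^2/2)$-equilibrium. Its utilities are
$\lambda-\lambda^2/2$ and its revenue is $(1-\lambda)^2$.
\end{proofof}

\medskip
\begin{proofof}{Corollary~\ref{cor:near}}
Let $f$ be the first valuation. The second bidder's value for $M\setminus S$
differs from $1-f(S)$ by an amount that ranges over an interval of length at
most $\epsilon$. So every equilibrium is an $\epsilon$-equilibrium of the
contest game of $f$ with $v=1$. Apply Theorem~\ref{thm:stable} to both
equilibria. Returning to the true valuation adds at most $\epsilon$ to the
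difference of the utilities.
\end{proofof}

\medskip
\begin{proofof}{Theorem~\ref{thm:quota}}
Each player draws a scale and then spreads the bids uniformly, in the manner
of \cite{Mye93}. Let $\tau,\xi_1,\dots,\xi_m$ be independent and uniform on
$[0,1]$. Both players bid $w_ib(Z_i)$ on item $i$, each using separate
randomness. In $\mu$, with probability $\rho$ player \pA{} sets
$Z_i=\tau\xi_i$ for all $i$, and otherwise he sets $Z=0$. In $\nu$, player
\pB{} sets $Z_i=\tau\xi_i$ with probability $\rho$ and $Z_i=0$ otherwise,
independently for each item. In both cases $Z_i$ has CDF $K$.

In computing $V_A(\nu)$ and $V_B(\mu)$ it suffices to consider bids
$(w_ib(z_i))_i$ with $z\in[0,1]^m$. Such a bid has expected payment
$p=2\sum_iw_iz_i$. Since $\E Z_i=\rho/4$, we get $\Rev(\mu,\nu)=R(\mu)=\rho$.

Let \pA{} use $z$ against $\nu$. Given $\tau$, he wins the items
independently, and the expected weight that he wins is at most
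$1-\rho+\rho p/(2\tau)$. For $\tau>p$ this is below $q=1-\rho/2$ by at least
$\rho(\tau-p)/2$. By Hoeffding's inequality he reaches the quota with
probability at most $\exp(-\rho^2(\tau-p)^2/(2\sigma^2))$. Integrating over
$\tau$, his value is at most $p+\sqrt{\pi/2}\,\sigma/\rho$. So
$V_A(\nu)\le\sqrt{\pi/2}\,\sigma/\rho$.

Let \pB{} use $z$ against $\mu$. She needs weight above $\rho/2$. Given that
\pA{} bids at scale $\tau$, her expected weight is at most $p/(2\tau)$. For
$\tau>p/\rho$ this is below $\rho/2$ by at least $\rho(\tau-p/\rho)/2$. As
before, her value is at most $1-\rho+\rho\,(p/\rho+\sqrt{\pi/2}\,\sigma/\rho)$.
So $V_B(\mu)\le1-\rho+\sqrt{\pi/2}\,\sigma$.

Hence $\Gap(\mu,\nu)\le3\sigma/\rho$, and Lemma~\ref{lem:stable} gives
$D(\mu)+D(\nu)=O(\sqrt{\sigma/\rho})$. The first quantity in the theorem is
$D(\mu)$. The other two bounds follow from
$0\le U_A\le V_A(\nu)+\frac12D(\nu)$, from $|R^*-\rho|\le D(\mu)$, and from
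$U_B=1-R^*-U_A$.
\end{proofof}

\medskip
\begin{proofof}{Proposition~\ref{prop:convex}}
Write $g(k)=\sum_{j=1}^{m-1}\kappa_j(k-j)^+$ with $\kappa_j\ge0$, and discard
the zero terms. We use Lemma~\ref{lem:family} with $\theta=0$, unit weights,
$k_j=j$ and $t_j=j/m$. The levels are admissible, and $G_i(s)=s$ on
$[\tau_i,1]$. A suitable vector is $r_i=\max(\tau_i,(\omega(i)-\xi)/m)$, where
$\omega$ is a uniform permutation of $M$ and $\xi$ is independent and uniform
on $(0,1)$. The bids of \pA{} have quantile function $b_i(s)=g(ms)/(ms)$.
Theorem~\ref{thm:main} extends this to both players in all equilibria.

Given a nonzero convex cost curve $c$, take $g(k)=m\,c((k-1)^+/m)$ at the
integers. Then $g(ms)/(ms)\to c(s)/s$ for every $s\in(0,1)$, which gives weak
convergence. The curve $c=0$ is obtained by scaling the valuations down.
\end{proofof}

\end{document}
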